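\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\B}{\mathcal B}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}

\title{Convergence of high-index saddle dynamics at arbitrary\\ degenerate critical points of analytic energies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-index saddle dynamics (HiSD) is known to converge near nondegenerate saddle points and near Morse--Bott critical manifolds. Many critical points, including some in neural-network loss landscapes, are of neither kind. We prove that HiSD converges near every critical point of every real analytic energy, provided that its index is taken at each step from an explicit, nonempty window. Nothing is assumed about the Hessian or the critical set. The step size is constant, and one eigenvector update per iteration suffices. The trajectories have finite length and converge at a polynomial rate, whose worst-case exponent we determine at every isolated degenerate critical point. At each such point, restarted momentum strictly improves this exponent. The main tool is a gradient alignment inequality: near a critical point, the gradient is concentrated on Hessian eigenvalues of modulus larger than $c\|\nabla E\|^\alpha$, with $\alpha<1$. We also show that the window has its full width exactly in the Morse--Bott case, and we give a quartic saddle at which every fixed index fails.
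\end{abstract}

\section{Introduction}
Saddle points determine how the stable states of an energy landscape are connected, and they shape the training of neural networks. High-index saddle dynamics (HiSD) \cite{YZZ} extends the gentlest ascent dynamics \cite{EZ} to saddle points of any index $k$. It ascends along the $k$ lowest eigenvectors of the Hessian and descends along the others. It is the basic step in the construction of solution landscapes \cite{YinPRL}.

Most of the convergence theory assumes an invertible Hessian at the target. In that setting there are results for the discrete algorithm \cite{LZCZ}, for momentum variants \cite{LZZ}, for a single eigenvector update per step \cite{DS}, and for the coupled continuous dynamics \cite{SZZZ}. Luo, Yin, Zhang and Zhang \cite{LYZZ} treated Morse--Bott critical manifolds of index $s$ and nullity $m$. Assuming accurate eigenvectors, they proved linear convergence for each $k\in\{s,\dots,s+m\}$. They also proved, under further assumptions, that the gradient aligns with an eigenvector, and they observed numerically that momentum helps. Variants of HiSD have been designed for nullspaces and for critical orbits of continuous symmetries \cite{JZZZ,LYZ}.

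The Morse--Bott condition requires every null direction of the Hessian to be tangent to a manifold of critical points. It fails at fold and pitchfork bifurcation points and at monkey saddles. It also fails on the critical lines that neuron splitting creates in neural networks \cite{FA,ZZLX}, because the nullity jumps where an output weight vanishes. For minimization, such degeneracies are all covered by {\L}ojasiewicz's theory of analytic gradient flows \cite{Loj,AMA}. That theory does not apply directly to HiSD. The energy is not monotone, and the {\L}ojasiewicz inequality for $\|\nabla E\|^2$ is too weak (Remark~\ref{rem:weak}). One could instead apply gradient descent to $\|\nabla E\|^2$, but already for $E(x)=x^p$, $p\geq3$, this squares the number of iterations.

In this paper we remove the Morse--Bott condition altogether. Let $\lambda_1\leq\dots\leq\lambda_d$ be the Hessian eigenvalues at the current point, and fix any $\tau\geq0$. We allow any index $k$ in the \emph{window} defined by
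\[
\lambda_k\leq\tau\|\nabla E\|,\qquad \lambda_{k+1}\geq-\tau\|\nabla E\|.
\]
Near an arbitrary critical point of a real analytic energy, we obtain the following results.
\begin{itemize}
\item The gradient is concentrated on eigenvalues of modulus larger than $c\|\nabla E\|^\alpha$ for some $\alpha<1$ (Theorem~\ref{thm:align}). The window equals $\{s,\dots,s+m\}$ for some $\tau$ if and only if the critical point is Morse--Bott (Proposition~\ref{prop:window}).
\item Continuous and discrete HiSD with indices in the window converge to a critical point, with finite length and $\|\nabla E\|=O(t^{-1/\alpha})$ (Theorems~\ref{thm:cont} and~\ref{thm:disc}). Accurate eigenvectors need not be assumed: one subspace update per step is enough (Theorem~\ref{thm:single}).
\item At an isolated degenerate critical point where $\nabla E$ has {\L}ojasiewicz exponent $\ell$, the worst-case error after $t$ steps is of exact order $t^{-1/(\ell-1)}$ (Theorem~\ref{thm:sharp}).
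\item For $\alpha\geq1/2$, restarted Nesterov momentum gives $\|\nabla E\|=O(t^{-2/(3\alpha-1)})$ (Theorem~\ref{thm:mom}). None of the algorithms needs to know $\alpha$.
\end{itemize}

Several ingredients come from earlier work. The gradient norm is used as a Lyapunov function for saddle dynamics in \cite{LO,LYZZ}. Letting the sign of each eigenvalue decide between ascent and descent is implicit in Newton's method and is used in eigenvector following \cite{WD}. The passage from a power-law inequality to finite length and rates follows \cite{Loj,AMA,AB}. Our argument along analytic arcs is a vector-valued analogue of the one behind the Bochnak--{\L}ojasiewicz inequality \cite{BL}. Restarting momentum before a quadratic model loses its accuracy is an idea from nonconvex minimization \cite{LL}.

Section~\ref{sec:pre} recalls the facts we need about analytic functions and states the algorithms. Section~\ref{sec:ana} contains the analysis. Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:con} concludes. The lemmas of Section~\ref{sec:ana} are proved in Appendix~\ref{app}.

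\section{Preliminaries}\label{sec:pre}
\subsection{Analytic functions}
Let $E$ be real analytic on an open subset of $\R^d$, and write $g=\nabla E$ and $H=\nabla^2E$. The \emph{index} $s$ and the \emph{nullity} $m$ of a critical point $\theta^*$ are the numbers of negative and zero eigenvalues of $H(\theta^*)$. We say that $E$ is \emph{Morse--Bott at $\theta^*$} if its critical set near $\theta^*$ is a submanifold of dimension $m$.

A set is \emph{globally subanalytic} if it is defined by a first-order formula built from polynomials and from restrictions of analytic functions to compact cubes. A function is globally subanalytic if its graph is. In particular, quantifiers, infima and suprema may be used in such definitions. We need two standard facts \cite{BM,DM}.

\begin{lemma}[curve selection and Puiseux lemmas]\label{lem:tame}
\leavevmode
\begin{enumerate}
\item[(i)] If $S\subset\R^d$ is globally subanalytic and $\vartheta\in\overline S\setminus S$, there is an analytic arc $z:(-1,1)\to\R^d$ with $z(0)=\vartheta$ and $z(t)\in S$ for $0<t<1$.
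\item[(ii)] If $\varphi:(0,t_0)\to\R$ is globally subanalytic, then either $\varphi=0$ near $0$, or $\varphi(t)=ct^\kappa(1+o(1))$ as $t\to0$, with $c\neq0$ and $\kappa\in\mathbb Q$.
\end{enumerate}
\end{lemma}

If $\theta^*$ is an isolated critical point, (ii) gives a number $\ell\geq1$, the \emph{{\L}ojasiewicz exponent of $g$}, such that
\begin{equation}\label{eq:ell}
\min_{\|\theta-\theta^*\|=\varrho}\|g(\theta)\|\asymp\varrho^{\ell}\qquad(\varrho\to0).
\end{equation}
If $m\geq1$, then $\ell\geq2$, as one sees by moving along a null vector of $H(\theta^*)$.

\subsection{HiSD and the index window}
Let $\lambda_1\leq\dots\leq\lambda_d$ be the eigenvalues of $H(\theta)$, with orthonormal eigenvectors $u_1,\dots,u_d$. The position equation of $k$-HiSD is
\begin{equation}\label{eq:hisd}
\dot\theta=-\beta R\,g(\theta),\qquad R=I-2\sum_{p=1}^kv_pv_p^\top,
\end{equation}
where $\beta>0$ and the orthonormal vectors $v_p$ approximate the $u_p$.

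\begin{definition}[index window]
For $\tau\geq0$, and with $\lambda_0=-\infty$, $\lambda_{d+1}=+\infty$, let
\[
\K_\tau(\theta)=\{k\in\{0,\dots,d\}:\ \lambda_k\leq\tau\|g(\theta)\|,\ \lambda_{k+1}\geq-\tau\|g(\theta)\|\}.
\]
\end{definition}
The window is never empty, since it contains the number of negative eigenvalues of $H(\theta)$. To allow inexact eigenvectors, put $|H|=\sum_p|\lambda_p|u_pu_p^\top$ and define the \emph{defect} of a matrix $R$ by
\[
\delta(\theta,R)=\bigl\|H(\theta)R-|H(\theta)|\bigr\|.
\]
We call $R$ \emph{admissible at $\theta$} if $\|R\|\leq1$ and $\delta(\theta,R)\leq2\tau\|g(\theta)\|$. The reflection in \eqref{eq:hisd} is admissible whenever $v_p=u_p$ and $k\in\K_\tau(\theta)$. Eigenvector errors of size $O(\|g\|)$ only increase $\tau$.

\subsection{Numerical algorithms}
The explicit Euler scheme is
\begin{equation}\label{eq:euler}
\theta^{(t+1)}=\theta^{(t)}-\beta R^{(t)}g(\theta^{(t)}).
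\end{equation}
Algorithm~\ref{alg} realizes it with one gradient and $K$ Hessian--vector products per step. Its last line is a first-order discretization of the subspace dynamics of HiSD. If a particular index is wanted, $k_t$ can be the allowed value closest to it.

\begin{algorithm}[ht]
\caption{HiSD with an index window}\label{alg}
\begin{algorithmic}
\REQUIRE $\beta,\zeta>0$, $\tau\geq0$, $\theta^{(0)}\in\R^d$, and $V^{(0)}\in\R^{d\times K}$ with orthonormal columns.
\FOR{$t=0,1,\dots$}
\STATE Rotate the columns $v_1,\dots,v_K$ of $V^{(t)}$ within their span so that
\[V^{(t)\top}H(\theta^{(t)})V^{(t)}=\operatorname{diag}(\rho_1,\dots,\rho_K),\qquad\rho_1\leq\dots\leq\rho_K.\]
\STATE With $\rho_0=-\infty$, $\rho_{K+1}=+\infty$, choose $k_t$ with $\rho_{k_t}\leq\tau\|g(\theta^{(t)})\|$ and $\rho_{k_t+1}\geq-\tau\|g(\theta^{(t)})\|$.
\STATE $\theta^{(t+1)}=\theta^{(t)}-\beta\bigl(I-2\sum_{p=1}^{k_t}v_pv_p^\top\bigr)g(\theta^{(t)})$.
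\STATE Let $V^{(t+1)}$ be an orthonormal basis of the range of $\bigl(I-\zeta H(\theta^{(t)})\bigr)V^{(t)}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The momentum variant, based on \cite{Nes}, runs in epochs. Fix any $\eta>0$. An epoch starts from a point $\theta_0=\theta_{-1}$ with $r=\|g(\theta_0)\|>0$. It chooses one matrix $R$ that is admissible at $\theta_0$, and iterates
\begin{equation}\label{eq:nest}
\xi_j=\theta_j+\gamma_j(\theta_j-\theta_{j-1}),\qquad
\theta_{j+1}=\xi_j-\beta R\,g(\xi_j),\qquad \gamma_j=\frac{j}{j+3}.
\end{equation}
The point $\theta_j$ is \emph{accepted} if
\begin{equation}\label{eq:test}
\|g(\theta_j)\|\leq r-\eta h_j^2,\qquad h_j=j^2\beta r.
\end{equation}
The first point that fails this test is discarded, and a new epoch starts from its predecessor. The method stops if it reaches a critical point.

\section{Analysis of HiSD at arbitrary critical points}\label{sec:ana}
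The energy $E(x)=x^3/3$ illustrates the idea. Descent fails for $x<0$ and ascent fails for $x>0$. Near $0$, the window selects ascent on the left and descent on the right, so $\dot x=-\beta x|x|$ and $x\to0$. Here $|H|=2|g|^{1/2}$ tends to zero, but it remains much larger than $|g|$, which is the size of the relative error made by an Euler step. We shall show that the same separation of scales holds near every analytic critical point, for the eigenvalues that carry the gradient.

\subsection{Notations}
Throughout, $\theta^*$ is a critical point of the analytic function $E$, with index $s$ and nullity $m$, and $\tau\geq0$ is fixed. Norms are Euclidean or spectral. We write $r=\|g(\theta)\|$ and $r_t=\|g(\theta^{(t)})\|$. Constants $c,C>0$ may depend on $E$, $\theta^*$ and the parameters of the method, but not on the initial point or on $t$.

On a small closed ball $\B$ centered at $\theta^*$, we have $r\leq1$, and there are $M>0$ and $L\geq\mu>0$ such that
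\begin{equation}\label{eq:local}
\begin{gathered}
\|H(\theta)\|\leq L,\qquad \|H(\theta)-H(\theta')\|\leq M\|\theta-\theta'\|,\\
\lambda_s\leq-\mu,\qquad|\lambda_p|\leq\mu/4\quad(s<p\leq s+m),\qquad\lambda_{s+m+1}\geq\mu.
\end{gathered}
\end{equation}
This follows from smoothness and is not an assumption. Let $\Pi(\theta)$ be the orthogonal projection onto $\operatorname{span}\{u_1,\dots,u_{s+m}\}$. By the Davis--Kahan theorem \cite{DK},
\begin{equation}\label{eq:dk}
\|\Pi(\theta)-\Pi(\theta')\|\leq(2M/\mu)\|\theta-\theta'\|,\qquad\theta,\theta'\in\B.
\end{equation}

\subsection{Gradient alignment}
The Newton equation $Hw=g$ may have no solution at points arbitrarily close to $\theta^*$. Nevertheless, it always has short approximate solutions. For $\varepsilon\in(0,1)$, let
\[
D_\varepsilon(\theta)=\min\{\|w\|:\ \|H(\theta)w-g(\theta)\|\leq\varepsilon\|g(\theta)\|\},
\]
with $D_\varepsilon(\theta)=+\infty$ if there is no such $w$.

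\begin{lemma}[short inexact Newton steps]\label{lem:newton}
Fix $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] For each critical point $\vartheta\in\B$, we have $D_\varepsilon(\theta)\leq2\|\theta-\vartheta\|$ for all $\theta\in\B$ near $\vartheta$.
\item[(b)] There are $\alpha\in[0,1)$ and $C>0$ such that $D_\varepsilon(\theta)\leq Cr^{1-\alpha}$ for all $\theta$ near $\theta^*$.
\end{enumerate}
\end{lemma}

\begin{theorem}[gradient alignment]\label{thm:align}
For each $\varepsilon\in(0,1)$ there are $\alpha\in[0,1)$ and $c_0>0$ such that, at all noncritical points $\theta$ near $\theta^*$,
\begin{equation}\label{eq:align}
\sum_{p:\ |\lambda_p|\leq c_0r^\alpha}(u_p^\top g)^2\leq\varepsilon^2r^2.
\end{equation}
One can take $\alpha=1-1/\ell$ if $\theta^*$ is isolated, and $\alpha=0$ if $E$ is Morse--Bott at $\theta^*$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:newton}(b), there is $w$ with $\|Hw-g\|\leq\varepsilon r/2$ and $\|w\|\leq Cr^{1-\alpha}$. Set $c_0=\varepsilon/(2C)$, and let $P$ be the projection onto the eigenvectors that appear in \eqref{eq:align}. Then
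\[
\|Pg\|\leq\|g-Hw\|+\|PH\|\,\|w\|\leq\varepsilon r/2+c_0r^\alpha Cr^{1-\alpha}=\varepsilon r.
\]
If $\theta^*$ is isolated, Lemma~\ref{lem:newton}(a) and \eqref{eq:ell} give $D_{\varepsilon/2}\leq Cr^{1/\ell}$. In the Morse--Bott case, let $\hat\theta$ be the nearest critical point and take $w=\theta-\hat\theta$. Then $\|w\|\leq Cr$ by \cite[Section~3.2]{LYZZ}, and $\|Hw-g\|\leq M\|w\|^2/2=O(r^2)$.
\end{proof}

Unlike the alignment theorem of \cite{LYZZ}, this statement does not single out one eigenvector. On the other hand, it holds at every nearby point and involves no assumption on a trajectory.

We call $\alpha\in[0,1)$ an \emph{alignment exponent} at $\theta^*$ if \eqref{eq:align} holds near $\theta^*$ with $\varepsilon=1/2$ and some $c_0>0$. Every larger number below $1$ is then one as well. From now on we fix such $\alpha$ and $c_0$, and shrink $\B$ so that \eqref{eq:align} holds on it. In particular,
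\begin{equation}\label{eq:key}
g^\top|H|\,g\geq\tfrac34c_0\,r^{2+\alpha}\qquad\text{on }\B.
\end{equation}

\begin{remark}\label{rem:weak}
The {\L}ojasiewicz inequality for $\|g\|^2$ gives $\|Hg\|\geq cr^{1+\alpha'}$ with $\alpha'<1$. Combined with $g^\top|H|g\geq\|Hg\|^2/L$, it yields \eqref{eq:key} only with $2\alpha'$ in place of $\alpha$. Everything below needs an exponent less than $1$, whereas $2\alpha'\geq1$ already for $E=x^3$. Smoothness alone does not imply \eqref{eq:key} either. If $E'(x)=e^{-1/x^2}(2+\sin x^{-3})$, then $E''$ vanishes at noncritical points that accumulate at $0$.
\end{remark}

By \eqref{eq:local}, we have $\K_\tau(\theta)\subset\{s,\dots,s+m\}$ whenever $\tau r<\mu$. Equality characterizes the setting of \cite{LYZZ}.

\begin{proposition}[width of the window]\label{prop:window}
There is $\tau$ such that $\K_\tau(\theta)=\{s,\dots,s+m\}$ for all $\theta$ near $\theta^*$ if and only if $E$ is Morse--Bott at $\theta^*$.
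\end{proposition}
\begin{proof}
Near $\theta^*$, equality means that $|\lambda_p|\leq\tau r$ for $s<p\leq s+m$. In the Morse--Bott case these eigenvalues vanish at $\hat\theta$, so $|\lambda_p|\leq M\|\theta-\hat\theta\|\leq Cr$.

Conversely, suppose that equality holds. By the implicit function theorem, $\mathcal N=\{\theta:g(\theta)\in\ker H(\theta^*)\}$ is an $m$-dimensional manifold near $\theta^*$. It contains all nearby critical points. As $\theta\to\theta^*$ in $\mathcal N$, the space $\operatorname{span}\{u_p\}_{p=s+1}^{s+m}$ tends to $\ker H(\theta^*)$, so the projection of $g$ onto it has norm $(1-o(1))r$. Since $\tau r\leq c_0r^\alpha$ for small $r$, \eqref{eq:align} bounds this norm by $r/2$. Hence $g=0$ on $\mathcal N$ near $\theta^*$.
\end{proof}

\subsection{Local convergence of continuous HiSD}
\begin{definition}[local convergence]
A method \emph{converges locally at rate $\omega$} if $\theta^*$ has a neighborhood $\mathcal U$ with the following property. Every trajectory starting in $\mathcal U$ stays in $\B$, has length at most $Cr_0^{1-\alpha}$, and tends to a critical point $\theta^\infty$, with
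\[
r_t\leq C\omega(t),\qquad\|\theta^{(t)}-\theta^\infty\|\leq C\omega(t)^{1-\alpha}.
\]
Here $t$ may be discrete or continuous. We put $\omega_\alpha(t)=(1+t)^{-1/\alpha}$ for $\alpha>0$, and $\omega_0(t)=e^{-ct}$.
\end{definition}
The length bound implies that $\theta^*$ is Lyapunov stable. If $\theta^*$ is isolated and $\B$ is small, then $\theta^\infty=\theta^*$.

The right-hand side of \eqref{eq:hisd} jumps when the index changes. We therefore consider absolutely continuous solutions of
\begin{equation}\label{eq:incl}
\dot\theta\in\{-\beta Rg(\theta):R\text{ is admissible at }\theta\}.
\end{equation}
This set-valued map is locally bounded, has closed graph, and has nonempty convex values. Thus solutions exist, and they can be continued as long as they remain in the interior of $\B$ \cite{Fil}.

\begin{theorem}[continuous HiSD]\label{thm:cont}
For every $\beta>0$, the dynamics \eqref{eq:incl} converges locally at rate $\omega_\alpha$.
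\end{theorem}
\begin{proof}
Since $\alpha<1$, there is a smaller concentric ball $\B'$ on which $2\tau r\leq c_0r^\alpha/4$. While the solution is in $\B'$, \eqref{eq:key} gives, for almost every $t$,
\[
\frac12\frac{d}{dt}r^2=-\beta g^\top HRg\leq-\beta\bigl(\tfrac34c_0r^\alpha-2\tau r\bigr)r^2\leq-\tfrac12\beta c_0r^{2+\alpha}.
\]
If $r=0$, the solution stays at rest. Otherwise $\dot r\leq-\beta c_0r^{1+\alpha}/2$, which gives $r\leq C\omega_\alpha(t)$ and
\[
\|\dot\theta\|\leq\beta r\leq-\frac{2}{c_0(1-\alpha)}\frac{d}{dt}r^{1-\alpha}.
\]
So the length traveled in $\B'$ after time $t$ is at most $Cr(t)^{1-\alpha}$. A solution that starts close enough to $\theta^*$ therefore never reaches $\partial\B'$, and all the assertions follow.
\end{proof}

\subsection{Local convergence of discrete HiSD algorithms}
We first prove a convergence theorem in which the defect may contain an error $e_t$ that is corrected only gradually.

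\begin{lemma}[one-step estimate]\label{lem:step}
Let $0<\beta\leq1/L$ and $\|R\|\leq1$. If $\theta$ and $\theta^+=\theta-\beta Rg(\theta)$ lie in $\B$, then
\[
\|g(\theta^+)\|\leq r\bigl(1-\tfrac38\beta c_0r^\alpha+\beta\delta(\theta,R)+\tfrac12M\beta^2r\bigr).
\]
\end{lemma}

\begin{theorem}[discrete HiSD]\label{thm:disc}
Fix $\beta\in(0,1/L]$, $q\in(0,1)$, $C_1>0$, and a neighborhood $\mathcal U_1\subset\B$ of $\theta^*$. Consider \eqref{eq:euler} with $\|R^{(t)}\|\leq1$. Suppose that there are numbers $e_t\in[0,1]$ such that
\begin{equation}\label{eq:hyp}
\delta(\theta^{(t)},R^{(t)})\leq C_1(r_t+e_t),\qquad e_{t+1}\leq qe_t+C_1r_t
\end{equation}
whenever $\theta^{(0)},\dots,\theta^{(t)}\in\mathcal U_1$. Then the scheme converges locally at rate $\omega_\alpha$, and $r_t\leq Cr_0$ for all $t$. In particular, this holds if each $R^{(t)}$ is admissible at $\theta^{(t)}$.
\end{theorem}
\begin{proof}
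Set $\kappa=\beta C_1/(1-q)$ and $W_t=r_t\exp(\kappa e_t)$, so that $r_t\leq W_t\leq\exp(\kappa)r_t$. Let $\B'\subset\mathcal U_1$ be a ball centered at $\theta^*$ with at most half the radius of $\B$, and suppose that $\theta^{(0)},\dots,\theta^{(t)}\in\B'$. Since $\beta r_t\leq\|\theta^{(t)}-\theta^*\|$, we have $\theta^{(t+1)}\in\B$. Lemma~\ref{lem:step}, \eqref{eq:hyp} and the identity $\beta C_1+\kappa q=\kappa$ give
\[
W_{t+1}\leq W_t\exp\bigl(-\tfrac38\beta c_0r_t^\alpha+(\beta C_1+\kappa C_1+\tfrac12M\beta^2)r_t\bigr).
\]
Because $\alpha<1$, we can choose $\B'$ so small that this implies
\begin{equation}\label{eq:W}
W_{t+1}\leq W_t\exp(-cW_t^\alpha).
\end{equation}
As $W_t$ is bounded, \eqref{eq:W} yields $W_t^{1-\alpha}-W_{t+1}^{1-\alpha}\geq c'W_t$ for some $c'>0$. Hence
\begin{equation}\label{eq:length}
\|\theta^{(t+1)}-\theta^{(t)}\|\leq\beta W_t\leq C\bigl(W_t^{1-\alpha}-W_{t+1}^{1-\alpha}\bigr).
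\end{equation}
Summing gives $\|\theta^{(t+1)}-\theta^{(0)}\|\leq Cr_0^{1-\alpha}$. By induction, all iterates lie in $\B'$ if $\theta^{(0)}$ is close enough to $\theta^*$. Then $W_t$ is nonincreasing, so $r_t\leq Cr_0$.

If $\alpha=0$, \eqref{eq:W} is linear convergence. If $\alpha>0$, it gives $W_{t+1}^{-\alpha}\geq W_t^{-\alpha}+c\alpha$ as long as $W_{t+1}>0$. In both cases $W_t\leq C\omega_\alpha(t)$. By \eqref{eq:length}, the iterates converge to a point $\theta^\infty$ with $\|\theta^{(t)}-\theta^\infty\|\leq CW_t^{1-\alpha}$, and this point is critical. For admissible matrices, take $e_t=0$.
\end{proof}

\begin{remark}
If one value $k$ belongs to $\K_\tau(\theta)$ for all $\theta$ near $\theta^*$, then Theorems~\ref{thm:cont} and~\ref{thm:disc} apply to ordinary $k$-HiSD with accurate eigenvectors. This covers the Morse--Bott case, with $\alpha=0$. It also covers every analytic energy that is concave along a $k$-dimensional subspace and convex along a complement, since then $\lambda_k\leq0\leq\lambda_{k+1}$. For the same reason, it covers all critical points of planar harmonic functions, such as monkey saddles, with $k=1$.
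\end{remark}

We now turn to Algorithm~\ref{alg}. There need not be a gap between $\lambda_{k_t}$ and $\lambda_{k_t+1}$, so one update per step cannot be expected to track the $k_t$ lowest eigenvectors. There is, however, always a gap above $\lambda_{s+m}$. The next two lemmas show that it is enough to track the range of $\Pi$. In both, $\theta\in\B$, $P$ is an orthogonal projection, and $e=\|(I-P)\Pi(\theta)\|$.

\begin{lemma}[subspace update]\label{lem:power}
Let $0<\zeta<1/L$ and $0<\bar e<1$. Let $P^+$ be the orthogonal projection onto $(I-\zeta H(\theta))\operatorname{Im}P$. There is $q\in(0,1)$, depending only on $\zeta\mu$ and $\bar e$, such that $\|(I-P^+)\Pi(\theta)\|\leq qe$ whenever $e\leq\bar e$.
\end{lemma}

\begin{lemma}[defect of the Ritz reflection]\label{lem:ritz}
Suppose that $\tau r\leq\mu/2$. Let $R$ be a reflection formed at $\theta$ from an orthonormal basis of $\operatorname{Im}P$ as in Algorithm~\ref{alg}. Then $\delta(\theta,R)\leq C(e+\tau r)$.
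\end{lemma}

\begin{theorem}[one eigenvector update per step]\label{thm:single}
Let $\theta^*$ be any critical point of a real analytic function. Let $K\geq s+m$, $0<\beta\leq1/L$, $0<\zeta<1/L$ and $\tau\geq0$. Fix $V^{(0)}$ such that no nonzero vector in $\operatorname{Im}\Pi(\theta^*)$ is orthogonal to all its columns; almost every $V^{(0)}$ has this property. Then Algorithm~\ref{alg} converges locally at rate $\omega_\alpha$, for all allowed choices of the indices $k_t$.
\end{theorem}
\begin{proof}
Put $P_t=V^{(t)}V^{(t)\top}$ and $e_t=\|(I-P_t)\Pi(\theta^{(t)})\|$. By hypothesis, there is $\bar e$ with $\|(I-P_0)\Pi(\theta^*)\|<\bar e<1$. Take $q$ from Lemma~\ref{lem:power}. Let $\mathcal U_1$ be a ball centered at $\theta^*$, with at most half the radius of $\B$, on which
\[
\|(I-P_0)\Pi(\theta)\|\leq\bar e,\qquad\tau r\leq\mu/2,\qquad(2M\beta/\mu)r\leq(1-q)\bar e.
\]
If $\theta^{(t)}\in\mathcal U_1$ and $e_t\leq\bar e$, then Lemma~\ref{lem:power} and \eqref{eq:dk} give
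\[
e_{t+1}\leq qe_t+(2M\beta/\mu)r_t\leq\bar e.
\]
By induction, the second inequality in \eqref{eq:hyp} holds while the iterates stay in $\mathcal U_1$. The first is Lemma~\ref{lem:ritz}. Theorem~\ref{thm:disc} now applies.
\end{proof}

\begin{remark}
The indices still carry information about the limit. If $k_t=k$ infinitely often, a subsequence of these reflections tends to a reflection $R$. Since $r_t,e_t\to0$, we have $RH(\theta^\infty)=|H(\theta^\infty)|$. Thus $R=-I$ on the negative eigenspace and $R=I$ on the positive one. It follows that $s^\infty\leq k\leq s^\infty+m^\infty$, where $s^\infty$ and $m^\infty$ are the index and nullity of $\theta^\infty$.
\end{remark}

The next theorem shows that the rate is exact for each individual isolated degenerate critical point.

\begin{theorem}[sharp convergence rate]\label{thm:sharp}
Let $\theta^*$ be an isolated critical point with $m\geq1$, and let $\ell$ be given by \eqref{eq:ell}. For the schemes of Theorems~\ref{thm:disc} and~\ref{thm:single}, and every small neighborhood $\mathcal U$ of $\theta^*$,
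\[
\sup_{\theta^{(0)}\in\mathcal U}\|\theta^{(t)}-\theta^*\|\asymp t^{-1/(\ell-1)},\qquad
\sup_{\theta^{(0)}\in\mathcal U}r_t\asymp t^{-\ell/(\ell-1)}\qquad(t\to\infty).
\]
\end{theorem}
\begin{proof}
The upper bounds are the case $\alpha=1-1/\ell$ of those theorems. For the lower bounds, use \eqref{eq:ell} to choose $\theta^{(0)}$ at distance $\varrho$ from $\theta^*$ with $r_0\leq C\varrho^\ell$. Since $r_j\leq Cr_0$ for all $j$, the first $t$ steps have total length at most $C_2t\varrho^\ell$ for a constant $C_2$. For large $t$, take $\varrho=(2C_2t)^{-1/(\ell-1)}$. Then $\|\theta^{(t)}-\theta^*\|\geq\varrho/2$, and \eqref{eq:ell} gives $r_t\geq c\varrho^\ell$.
\end{proof}

\subsection{Acceleration by momentum}
Within an epoch, the gradients nearly satisfy the recursion of Nesterov's method for a convex quadratic. We use the following properties of that recursion.

\begin{lemma}[linear momentum recursion]\label{lem:lin}
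Define polynomials by $p_{-1}=p_0=1$ and $p_{j+1}=(1-x)\bigl(p_j+\gamma_j(p_j-p_{j-1})\bigr)$.
\begin{enumerate}
\item[(a)] For $x\in[0,1]$ and $j\geq1$, we have $p_j(x)^2\leq1-\frac1{200}\min\{1,j^2x\}$.
\item[(b)] Let $X$ be symmetric with $0\preceq X\preceq I$. If $z_{-1}=z_0$ and $z_{i+1}=(I-X)\bigl(z_i+\gamma_i(z_i-z_{i-1})\bigr)+f_i$ for $0\leq i<j$, then $\|z_j-p_j(X)z_0\|\leq2j^2\max_{i<j}\|f_i\|$.
\end{enumerate}
\end{lemma}

\begin{theorem}[accelerated convergence rate]\label{thm:mom}
Let $\alpha\in[1/2,1)$ be an alignment exponent, and let $0<\beta\leq1/L$ and $\eta>0$. Then the method \eqref{eq:nest}--\eqref{eq:test} converges locally at rate $(1+t)^{-2/(3\alpha-1)}$, where $t$ counts accepted steps. The first $t$ accepted steps use $O(t)$ gradient evaluations.
\end{theorem}
\begin{proof}
Consider an epoch starting at $\theta_0$ in a small ball $\B'$ centered at $\theta^*$. Write $g_i=g(\theta_i)$, $r=\|g_0\|$ and $A=|H(\theta_0)|$. Let $j\geq1$, and suppose that $\theta_1,\dots,\theta_{j-1}$ have been accepted. Then $\|g_i\|\leq r$ and $h_i\leq\sqrt{r/\eta}$ for $i<j$. Hence $h_j\leq\max\{\beta r,4h_{j-1}\}\leq C\sqrt r$.

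\emph{Step 1: size of the steps.} We claim that
\begin{equation}\label{eq:steps}
\|\theta_i-\theta_{i-1}\|\leq4i\beta r\quad(0\leq i\leq j),\qquad\|g(\xi_i)\|\leq4r\quad(0\leq i<j).
\end{equation}
Assume the first bound up to some $i<j$. Then $\theta_0,\dots,\theta_i$ and $\xi_i$ lie within $4h_j$ of $\theta_0$, and hence in $\B$. Taylor expansion at $\theta_i$ gives
\begin{equation}\label{eq:extra}
\|g(\xi_i)-g_i-\gamma_i(g_i-g_{i-1})\|\leq M\|\theta_i-\theta_{i-1}\|^2\leq16M\beta rh_j.
\end{equation}
The right-hand side is at most $r$ if $\B'$ is small. Thus $\|g(\xi_i)\|\leq4r$, and $\|\theta_{i+1}-\theta_i\|\leq\|\theta_i-\theta_{i-1}\|+4\beta r$. This proves \eqref{eq:steps} by induction. In particular, the path $\theta_0,\dots,\theta_j$ has length at most $4h_j$.

\emph{Step 2: comparison with the linear recursion.} For $i<j$, admissibility at $\theta_0$ gives $\|H(\xi_i)R-A\|\leq2\tau r+4Mh_j$. Taylor expansion at $\xi_i$ and \eqref{eq:extra} then yield
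\[
g_{i+1}=(I-\beta A)\bigl(g_i+\gamma_i(g_i-g_{i-1})\bigr)+f_i,
\]
where, because $\beta r\leq h_j$,
\[
\|f_i\|\leq16M\beta rh_j+4\beta r(2\tau r+4Mh_j)+8M\beta^2r^2\leq C\beta rh_j.
\]
Lemma~\ref{lem:lin}(b) gives $\|g_j-p_j(\beta A)g_0\|\leq Ch_j^2$. Lemma~\ref{lem:lin}(a) and \eqref{eq:align} give
\[
\|p_j(\beta A)g_0\|^2\leq r^2\bigl(1-\tfrac3{800}\min\{1,j^2\beta c_0r^\alpha\}\bigr).
\]
Therefore
\begin{equation}\label{eq:epoch}
\|g_j\|\leq r-c\min\{r,h_jr^\alpha\}+Ch_j^2.
\end{equation}

\emph{Step 3: duration of an epoch.} Since $\alpha\geq1/2$ and $r\leq1$, \eqref{eq:epoch} shows that $\theta_j$ is accepted whenever $h_j\leq c_2r^\alpha$, for a small constant $c_2\leq1$. Since $\alpha<1$, this includes $j=1$ if $\B'$ is small. The number $N$ of accepted steps is finite, because the right-hand side of \eqref{eq:test} eventually becomes negative. From $h_{N+1}\leq4h_N$ we get
\[
N\geq1,\qquad c_2r^\alpha/4\leq h_N\leq\sqrt{r/\eta}.
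\]
The epoch uses $O(N)$ gradient evaluations.

\emph{Step 4: summation over epochs.} Let $r_+=\|g_N\|$, so that $r-r_+\geq\eta h_N^2$. The length of the epoch is at most
\[
4h_N\leq C(r-r_+)r^{-\alpha}\leq C(r^{1-\alpha}-r_+^{1-\alpha}).
\]
If the initial point is close enough to $\theta^*$, all epochs therefore start in $\B'$. Moreover, the length remaining from the start of an epoch is at most $Cr^{1-\alpha}$.

Put $\nu=(3\alpha-1)/2\geq1/4$. Then
\[
r-r_+\geq\eta h_N^2=\eta Nh_N^{3/2}(\beta r)^{1/2}\geq cNr^{1+\nu}.
\]
By convexity, $r_+^{-\nu}\geq r^{-\nu}+c\nu N$ if $r_+>0$. So at most $Cr^{-\nu}$ accepted steps precede an epoch with initial gradient norm $r$. That epoch itself has $N\leq Cr^{-1/4}\leq Cr^{-\nu}$ steps. If it contains step $t$, then $r_t\leq r\leq C(1+t)^{-1/\nu}$. Together with the length bound, this proves the theorem.
\end{proof}

We have $2/(3\alpha-1)>1/\alpha$ for all $\alpha\in[1/2,1)$. At an isolated degenerate critical point, $\alpha=1-1/\ell$ lies in this range. Momentum therefore beats the exact rate of Theorem~\ref{thm:sharp} at every such point.

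\section{Examples}\label{sec:ex}
\subsection{A saddle point at which every fixed index fails}
Let $E(x,y)=x^4+7x^2y^2-y^4$. Its gradient is $(4x^3+14xy^2,\ 14x^2y-4y^3)$, so the origin is the only critical point and $\ell=3$. The zero set of $E$ is a pair of crossing lines, as for an ordinary index-$1$ saddle point.

\begin{proposition}
For each $k\in\{0,1,2\}$ there is an open cone with vertex $0$ such that discrete $k$-HiSD with exact eigenvectors and $0<\beta\leq1/L$, started in this cone, leaves a fixed neighborhood of $0$.
\end{proposition}
\begin{proof}
For $k=0$ the method is gradient descent. An orbit that stays in $\B$ has nonincreasing energy and gradients tending to zero, so it tends to $0$. This is impossible if it starts in $\{E<0\}$. The case $k=2$ is the same with $\{E>0\}$.

For $k=1$, write $y=ux$ with $x>0$ and $u$ small. Then
\[
H=x^2\begin{pmatrix}12+14u^2&28u\\28u&14-12u^2\end{pmatrix},\qquad
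v_1=\begin{pmatrix}1+O(u^2)\\-14u+O(u^3)\end{pmatrix}.
\]
Hence $-Rg=x^3\bigl(4+O(u^2),\,-126u+O(u^3)\bigr)$. While $x$ and $|u|$ are below fixed small bounds, one step does not increase $|u|$ and increases $x$ by at least $3\beta x^3$. So $x$ eventually exceeds its bound.
\end{proof}

In contrast, Algorithm~\ref{alg} with $K=2$ converges to $0$ from a full neighborhood, with worst-case error of exact order $t^{-1/2}$.

\subsection{Neuron splitting in neural networks}
Consider a two-layer network $f(X)=\sum_ia_i\phi(w_i^\top X)$, where $\phi$ is analytic, for example $\tanh$, and biases are absorbed into the weights. The energy is $\frac1{2n}\sum_{j=1}^n(f(X_j)-Y_j)^2$. Let $E_0(\vartheta)$ be this energy for a narrow network, and let $\vartheta^*$ be a nondegenerate critical point of $E_0$. Select a neuron $(a,w)$, and assume that at $\vartheta^*$ we have $a\neq0$ and that the matrix
\[
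B=\frac an\sum_{j=1}^n\bigl(f(X_j)-Y_j\bigr)\phi''(w^\top X_j)X_jX_j^\top
\]
is invertible. Following \cite{FA}, split this neuron in two and use the coordinates
\[
a_1=\chi a,\quad a_2=(1-\chi)a,\quad w_1=w+(1-\chi)\tilde w,\quad w_2=w-\chi\tilde w.
\]
Let $E$ be the energy of the wider network. The difference $E-E_0$ vanishes for $\chi\in\{0,1\}$, and Taylor expansion in $\tilde w$ gives
\begin{equation}\label{eq:split}
E=E_0(\vartheta)+\chi(1-\chi)\Psi(\vartheta,\chi,\tilde w),
\end{equation}
with $\Psi$ analytic, $\Psi=O(\|\tilde w\|^2)$ and $\partial_{\tilde w}^2\Psi(\vartheta^*,\chi,0)=B$. Thus $\{(\vartheta^*,\chi,0):\chi\in\R\}$ is a line of critical points. The energy is Morse--Bott on this line except at $\chi=0$ and $\chi=1$, where the nullity jumps from $1$ to $1+\dim\tilde w$. The theory of \cite{LYZZ} does not apply at these two points.

\begin{proposition}
At $\chi=0$ and at $\chi=1$, the number $1/2$ is an alignment exponent. Near these points, Algorithm~\ref{alg} therefore gives $r_t=O(t^{-2})$, and the momentum method gives $r_t=O(t^{-4})$.
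\end{proposition}
\begin{proof}
By the proof of Theorem~\ref{thm:align}, it suffices to show that $D_\varepsilon\leq C_\varepsilon r^{1/2}$ near the point, for every $\varepsilon$. This property does not depend on the coordinates. Indeed, under a change of variables with Jacobian $J$, we have $g=J^\top\tilde g$ and $H=J^\top\tilde HJ+O(r)$. Hence
\[
HJ^{-1}v-g=J^\top(\tilde Hv-\tilde g)+O(r\|v\|)
\]
for every vector $v$.

In \eqref{eq:split}, put $x=\chi(1-\chi)$, and apply the Morse lemma to $E_0$ and the Morse lemma with parameters to $\Psi$. This brings $E$ to the form $\mathrm{const}+b_0(z)+xb(y)$, where $b_0$ is a nondegenerate quadratic form and $b(y)=\frac12y^\top By$. In the $z$ variables, the exact Newton step is $z=O(r)$. It remains to treat $F=xb(y)$, for which
\[
\nabla F=(b,\ xBy),\qquad\nabla^2F\,(v_x,v_y)=(v_y^\top By,\ v_xBy+xBv_y).
\]
There are three cases. The constants $C$ in them do not depend on $\varepsilon$.
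\begin{enumerate}
\item[(i)] If $\|y\|\leq\varepsilon|x|$, take $v=(0,y)$. The residual $\|\nabla^2F\,v-\nabla F\|$ equals $|b|\leq C\varepsilon\|\nabla F\|$, and $\|v\|^2\leq|x|\|y\|\leq C\|\nabla F\|$.
\item[(ii)] If $\|y\|>\varepsilon|x|$ and $\|\nabla F\|\geq\varepsilon\|y\|^2$, take $v=(x,y)/2$. The residual is zero, and $\|v\|^2\leq\varepsilon^{-3}\|\nabla F\|$.
\item[(iii)] If $\|\nabla F\|<\varepsilon\|y\|^2$, then $|x|\leq C\varepsilon\|y\|$. Take $v=(x,\ bBy/\|By\|^2)$. The residual is at most $C|x||b|/\|y\|\leq C\varepsilon\|\nabla F\|$, and $\|v\|\leq C\|\nabla F\|/\|y\|\leq C\|\nabla F\|^{1/2}$.
\end{enumerate}
Since $\varepsilon$ is arbitrary, the first assertion follows. The rates are those of Theorems~\ref{thm:single} and~\ref{thm:mom}.
\end{proof}

\section{Concluding remarks}\label{sec:con}
For analytic energies, local convergence of HiSD requires no nondegeneracy condition. It is enough to respect the signs of the Hessian eigenvalues whose modulus exceeds a multiple of the gradient norm. The smaller eigenvalues may be treated arbitrarily, because they carry little of the gradient. The index flexibility found in \cite{LYZZ} is the special case in which all $m$ near-zero eigenvalues are this small.

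The results are local. When $\theta^*$ is not isolated, the limit may be another nearby critical point, and we have not shown that the best alignment exponent gives the exact rate. We also leave open whether momentum can reach $t^{-2/\alpha}$ for $\alpha>1/2$, and whether Theorem~\ref{thm:mom} remains true with only one subspace update per step.

\begin{thebibliography}{99}\small
\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews, \emph{Convergence of the iterates of descent methods for analytic cost functions}, SIAM J. Optim., 16 (2005), 531--547.
\bibitem{AB} H. Attouch and J. Bolte, \emph{On the convergence of the proximal algorithm for nonsmooth functions involving analytic features}, Math. Program., 116 (2009), 5--16.
\bibitem{BM} E. Bierstone and P. Milman, \emph{Semianalytic and subanalytic sets}, Publ. Math. IH\'ES, 67 (1988), 5--42.
\bibitem{BL} J. Bochnak and S. {\L}ojasiewicz, \emph{A converse of the Kuiper--Kuo theorem}, in Lecture Notes in Math. 192, Springer, 1971, 254--261.
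\bibitem{DK} C. Davis and W. M. Kahan, \emph{The rotation of eigenvectors by a perturbation. III}, SIAM J. Numer. Anal., 7 (1970), 1--46.
\bibitem{DM} L. van den Dries and C. Miller, \emph{Geometric categories and o-minimal structures}, Duke Math. J., 84 (1996), 497--540.
\bibitem{DS} Q. Du and B. Shi, \emph{Convergence analysis of the discrete constrained saddle dynamics and their momentum variants}, arXiv:2601.22341, 2026.
\bibitem{EZ} W. E and X. Zhou, \emph{The gentlest ascent dynamics}, Nonlinearity, 24 (2011), 1831--1842.
\bibitem{Fil} A. F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}, Kluwer, 1988.
\bibitem{FA} K. Fukumizu and S. Amari, \emph{Local minima and plateaus in hierarchical structures of multilayer perceptrons}, Neural Networks, 13 (2000), 317--327.
\bibitem{JZZZ} K. Jiang, L. Zhang, X. Zheng, and T. Zhou, \emph{Nullspace-preserving high-index saddle dynamics method for degenerate multiple solution problems}, arXiv:2510.24292, 2025.
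\bibitem{LO} A. Levitt and C. Ortner, \emph{Convergence and cycling in walker-type saddle search algorithms}, SIAM J. Numer. Anal., 55 (2017), 2204--2227.
\bibitem{LL} H. Li and Z. Lin, \emph{Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity}, J. Mach. Learn. Res., 24 (2023).
\bibitem{LYZ} Y. Lin, J. Yin, and L. Zhang, \emph{Symmetry-reduced high-index saddle dynamics for saddle point search under continuous symmetries}, arXiv:2611.31930, 2026.
\bibitem{Loj} S. {\L}ojasiewicz, \emph{Sur les trajectoires du gradient d'une fonction analytique}, Seminari di Geometria 1982--1983, Bologna, 1984, 115--117.
\bibitem{LYZZ} T. Luo, J. Yin, L. Zhang, and S. Zhang, \emph{Convergence of high-index saddle dynamics for degenerate saddle points on critical manifolds}, arXiv:2602.01883, 2026.
\bibitem{LZZ} Y. Luo, L. Zhang, and X. Zheng, \emph{Accelerated high-index saddle dynamics method for searching high-index saddle points}, J. Sci. Comput., 102 (2025).
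\bibitem{LZCZ} Y. Luo, X. Zheng, X. Cheng, and L. Zhang, \emph{Convergence analysis of discrete high-index saddle dynamics}, SIAM J. Numer. Anal., 60 (2022), 2731--2750.
\bibitem{Nes} Y. Nesterov, \emph{A method of solving a convex programming problem with convergence rate $O(1/k^2)$}, Soviet Math. Dokl., 27 (1983), 372--376.
\bibitem{SZZZ} B. Shi, L. Zhang, X. Zheng, and S. Zhu, \emph{Asymptotic stability of high-index saddle dynamics}, arXiv:2611.09049, 2026.
\bibitem{WD} D. J. Wales and J. P. K. Doye, \emph{Stationary points and dynamics in high-dimensional systems}, J. Chem. Phys., 119 (2003), 12409--12416.
\bibitem{YinPRL} J. Yin, Y. Wang, J. Z. Y. Chen, P. Zhang, and L. Zhang, \emph{Construction of a pathway map on a complicated energy landscape}, Phys. Rev. Lett., 124 (2020), 090601.
\bibitem{YZZ} J. Yin, L. Zhang, and P. Zhang, \emph{High-index optimization-based shrinking dimer method for finding high-index saddle points}, SIAM J. Sci. Comput., 41 (2019), A3576--A3595.
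\bibitem{ZZLX} Y. Zhang, Z. Zhang, T. Luo, and Z.-Q. J. Xu, \emph{Embedding principle of loss landscape of deep neural networks}, Adv. Neural Inf. Process. Syst., 34 (2021).
\end{thebibliography}

\appendix
\section{Proofs of lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:newton}]
(a) The set $S=\{\theta\in\B:D_\varepsilon(\theta)>2\|\theta-\vartheta\|\}$ is globally subanalytic. It contains no critical point, since $D_\varepsilon=0$ at such points. Suppose that $\vartheta\in\overline S$, and take an arc $z(t)$ from Lemma~\ref{lem:tame}(i). There are nonzero vectors $z_0,g_0$ and integers $a,b\geq1$ such that
\[
z(t)-\vartheta=t^b(z_0+O(t)),\qquad g(z(t))=t^a(g_0+O(t)).
\]
Since $\|g(\theta)\|\leq L\|\theta-\vartheta\|$, we have $a\geq b$. Put $w(t)=t\,z'(t)/a$. Differentiating the power series gives
\[
H(z(t))w(t)=\frac ta\frac{d}{dt}g(z(t))=t^a(g_0+O(t)).
\]
Hence $\|Hw-g\|=O(t)\|g\|$ at $z(t)$, while $\|w(t)\|=(b/a+O(t))\|z(t)-\vartheta\|$. For small $t>0$ this contradicts $z(t)\in S$.

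(b) The function
\[
\varphi(t)=\sup\{\min(D_\varepsilon(\theta),1):\theta\in\B,\ \|g(\theta)\|\leq t\}
\]
is globally subanalytic. We claim that $\varphi(t)\to0$ as $t\to0$. Otherwise there are points $\theta_j\in\B$ with $g(\theta_j)\to0$ and $D_\varepsilon(\theta_j)\geq c>0$. A subsequence tends to a critical point in $\B$, which contradicts (a). By Lemma~\ref{lem:tame}(ii), there is $\kappa\in(0,1]$ such that $\varphi(t)\leq Ct^\kappa<1$ for small $t$. Take $\alpha=1-\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Taylor's formula gives $\|g(\theta^+)-g+\beta HRg\|\leq M\beta^2r^2/2$. Replacing $HR$ by $|H|$ adds at most $\beta\delta(\theta,R)r$. Since $0\preceq\beta|H|\preceq I$, \eqref{eq:key} gives
\[
\|(I-\beta|H|)g\|^2\leq r^2-\beta g^\top|H|g\leq r^2\bigl(1-\tfrac34\beta c_0r^\alpha\bigr).
\]
Now use $\sqrt{1-x}\leq1-x/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:power}]
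This is the usual estimate for subspace iteration. The matrix $T=I-\zeta H$ is positive definite and commutes with $\Pi$. Let $x\in\operatorname{Im}\Pi$ be a unit vector and put $y=T^{-1}x$, so that $\|y\|\leq(1-\zeta\mu/4)^{-1}$.

On $\operatorname{Im}\Pi$, the operator $N=\Pi P\Pi$ satisfies $N\succeq(1-e^2)I$. The vector $v=PN^{-1}y\in\operatorname{Im}P$ has $\Pi v=y$ and $\|v\|^2=y^\top N^{-1}y\leq\|y\|^2/(1-e^2)$. Thus $v=y+y'$, with $\Pi y'=0$ and $\|y'\|\leq e\|y\|/\sqrt{1-e^2}$. It follows that $Tv=x+Ty'\in\operatorname{Im}P^+$, where $Ty'\perp x$ and
\[
h:=\|Ty'\|\leq\frac{q_0e}{\sqrt{1-e^2}},\qquad q_0=\frac{1-\zeta\mu}{1-\zeta\mu/4}\in(0,1).
\]
The distance from $x$ to the line spanned by $Tv$ is $h/\sqrt{1+h^2}$. This is at most $qe$, where $q=q_0\bigl(1-(1-q_0^2)\bar e^2\bigr)^{-1/2}<1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ritz}]
Write $R=I-2Q$, where $Q$ projects onto the selected Ritz vectors. Let $v$ be one of them, with Ritz value $\rho\leq\tau r\leq\mu/2$. Put $w=(I-\Pi)v$ and $y=(H-\rho I)v=(I-P)Hv$. Since $(I-P)v=0$ and $H\Pi=\Pi H$,
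\[
\|(I-P)w\|\leq e,\qquad\|y\|\leq L(e+\|w\|).
\]
By \eqref{eq:local},
\[
\tfrac\mu2\|w\|^2\leq w^\top(H-\rho I)w=w^\top y=\bigl((I-P)w\bigr)^\top y\leq Le(e+\|w\|).
\]
So $\|w\|\leq Ce$ and $\|y\|\leq Ce$. Summing over the at most $d$ selected vectors gives
\begin{equation}\label{eq:Q}
\|(I-\Pi)Q\|\leq Ce,\qquad\|(I-Q)HQ\|\leq Ce.
\end{equation}

Next, let $x$ be a unit vector with $Qx=0$. Put $z=\Pi x$ and $z'=(P-Q)z$. Since $Qz=-Q(I-\Pi)x$, \eqref{eq:Q} gives $\|z-z'\|\leq Ce$. The vector $z'$ is a combination of unselected Ritz vectors, so $z'^\top Hz'\geq-\tau r$. Consequently, for a constant $C_3$,
\[
x^\top Hx\geq z^\top Hz\geq-\tau r-C_3e.
\]

Define
\[
\widetilde H=Q(H-\tau rI)Q+(I-Q)\bigl(H+(\tau r+C_3e)I\bigr)(I-Q).
\]
Its first block is negative semidefinite and its second is positive semidefinite, so $\widetilde HR=|\widetilde H|$. By \eqref{eq:Q}, $\|H-\widetilde H\|\leq C(e+\tau r)$. If $(\tilde\lambda_j,\tilde u_j)$ are the eigenpairs of $\widetilde H$, then in the Frobenius norm
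\[
\bigl\||H|-|\widetilde H|\bigr\|_F^2=\sum_{i,j}(|\lambda_i|-|\tilde\lambda_j|)^2(u_i^\top\tilde u_j)^2\leq\|H-\widetilde H\|_F^2.
\]
Hence $\delta(\theta,R)\leq(1+\sqrt d)\|H-\widetilde H\|\leq C(e+\tau r)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
Consider the scalar recursion $z_{j+1}=(1-x)y_j$, where $y_j=z_j+\gamma_jd_j$ and $d_j=z_j-z_{j-1}$. Put $\mathcal E_j=xz_j^2+d_j^2$. Expanding with $d_{j+1}=\gamma_jd_j-xy_j$ gives
\begin{equation}\label{eq:energy}
\mathcal E_{j+1}=xz_j^2+(1-x)\gamma_j^2d_j^2-x^2(1-x)y_j^2\leq\mathcal E_j-(1-\gamma_j^2)d_j^2.
\end{equation}

(a) The case $x=0$ is trivial, so let $x>0$ and $z_j=p_j(x)$. The recursion $a_{i+1}=\gamma_ia_i+1$ has the solution $a_i=(i+3)/4$ for $i\geq1$. Hence, if $y_0,\dots,y_{i-1}\in[1/2,1]$, then
\begin{equation}\label{eq:d}
(l+3)x/8\leq-d_l\leq(l+3)x/4\leq lx\qquad(1\leq l\leq i),
\end{equation}
and so $1-2i^2x\leq y_i\leq1$. Since $y_0=1$, induction shows that \eqref{eq:d} holds whenever $(i-1)^2x\leq1/4$.

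Put $J=\min\{j,\lfloor1/(2\sqrt x)\rfloor+1\}$. Using \eqref{eq:energy}, $\mathcal E_0=x$ and $1-\gamma_i^2\geq3/(i+3)$, we obtain
\[
xp_j(x)^2=\mathcal E_j-d_j^2\leq x-\sum_{i=1}^j\frac{3d_i^2}{i+3}\leq x-\frac{3}{128}x^2J^2.
\]
Since $xJ^2\geq\frac14\min\{1,j^2x\}$ and $3/512>1/200$, (a) follows.

(b) By linearity we may assume $z_0=0$. Put $\mathcal E_i=z_i^\top Xz_i+\|z_i-z_{i-1}\|^2$. Its square root is a seminorm of the pair $(z_i,z_{i-1})$. Applying \eqref{eq:energy} in an eigenbasis of $X$, and then the triangle inequality, gives $\sqrt{\mathcal E_{i+1}}\leq\sqrt{\mathcal E_i}+\sqrt2\|f_i\|$. Thus $\|z_i-z_{i-1}\|\leq\sqrt2\,i\max_{l<j}\|f_l\|$ for $i\leq j$. Summing over $i$ proves (b).
\end{proof}

\end{document}
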